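\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\dom}{dom}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Restricted strong convexity, error bound and quadratic growth:\\ Equivalence by a single proximal step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a differentiable convex function, restricted strong convexity, the global error bound and quadratic growth are equivalent. H.~Zhang proved this with Ekeland's variational principle, and other proofs follow a gradient curve or an infinite proximal sequence. We obtain the theorem, with the same hypotheses and constants, from one proximal step. The argument uses the vanishing of a gradient at a minimizer, the triangle inequality and the gradient inequality. We then treat structured convex problems, where one minimization over a ball gives the optimal growth constant, and one projection onto a line leads from growth back to restricted strong convexity.
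\end{abstract}

\textbf{Keywords:} restricted strong convexity, global error bound, quadratic growth, proximal point, proximal gradient mapping

\section{Introduction}
Descent methods can converge linearly on convex functions that are not strongly convex. Three conditions commonly used to explain this are restricted strong convexity (RSC), the global error bound (GEB) and quadratic growth (QG). The main theorem of Zhang \cite[Theorem 1]{Z17} says that they are equivalent for every differentiable convex function on $\RR^n$ that has a minimizer. The gradient need not be Lipschitz continuous, and the solution set may be unbounded. The implications from QG to RSC and from RSC to GEB take one line each. All the work lies in passing from GEB to QG.

Two methods are in use for this passage. The first rests on Ekeland's variational principle. Following \cite{AG08}, the proof in \cite{Z17} assumes that growth fails, applies the principle, and reaches a contradiction through the subdifferential of a perturbed function. The shortest earlier proof that we know, due to Liao, Ding and Zheng \cite[Section 3.3]{LDZ}, avoids the contradiction. It combines Ekeland's principle with the description of the slope by subgradients, and it gives the same constant. The second method first derives a {\L}ojasiewicz inequality and then bounds the length of a path to the solution set. The path is a gradient or subgradient curve in \cite{BNPS17,KNS16,Z20}. In \cite{Jin} it is an infinite proximal sequence, whose step size is finally sent to zero.

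Our proof needs neither a variational principle nor a path. If $\kappa$ is the error bound constant, we take one proximal step from $x$ with step size $1/\kappa$. The error bound says that this step is at least half as long as the distance from $x$ to the solution set. Convexity says that it lowers the function by at least $\kappa$ times its squared length. These two facts give quadratic growth with exactly the constant of \cite{Z17}.

Both facts have close precedents. The first is the estimate in the proof of Theorem 3.4 of Drusvyatskiy and Lewis \cite{DL18}. They use it to compare two kinds of error bound, and for quadratic growth they refer to arguments based on Ekeland's principle. Necoara, Nesterov and Glineur \cite[Theorems 5 and 6]{NNG19} deduce growth from the decrease in one projected gradient step. That requires an $L$-Lipschitz gradient and gives the constant $\kappa^2/L$, so it does not prove Zhang's theorem. Our contribution is to notice that the two ideas, applied to one implicit step of the right size, prove the whole theorem.

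We also consider the companion result \cite[Theorem 2]{Z17} on the proximal gradient mapping. There the error bound must yield growth with no loss in the constant, a fact that \cite{Z17} quotes from \cite{DL18}. Sharp estimates of this kind have been obtained from Ekeland's principle by a change of metric \cite{CM08} or by an infinite sequence of improvements \cite{DI15,DMN14}. We use one minimization over a ball instead. The resulting cycle of implications has constants at least as good as those proved in \cite{Z17}. Remark \ref{rem:compare} discusses one arrow for which the statement and the proof in \cite{Z17} differ by a factor of two.

Section 2 fixes the terminology. Section 3.1 contains the entire proof of the main theorem, and Section 3.2 treats constrained and structured problems. The appendix proves two standard inequalities needed only in Section 3.2.

\section{Notation and definitions}
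Throughout, $\X$ is the set of minimizers of the problem at hand, and it is assumed to be nonempty. It is closed and convex because the objective is closed and convex. We write $[x]_\X^+$ for the point of $\X$ nearest to $x$ in the Euclidean norm, and $d(x,\X)=\|x-[x]_\X^+\|$.

\subsection{Original versions}
\begin{definition}[\cite{Z17}]\label{def:orig}
Let $f:\RR^n\to\RR$ be convex and differentiable, with minimum value $f^*$ attained on $\X$. For positive constants $\nu,\kappa,\tau$, each property below means that the corresponding inequality holds for all $x\in\RR^n$:
\begin{align*}
RSC(\nu):&\qquad \langle\nabla f(x),x-[x]_\X^+\rangle\ge \nu\, d^2(x,\X),\\
GEB(\kappa):&\qquad \|\nabla f(x)\|\ge\kappa\, d(x,\X),\\
QG(\tau):&\qquad f(x)-f^*\ge\frac{\tau}{2}\,d^2(x,\X).
\end{align*}
\end{definition}

\subsection{Extended and modified versions}
Let $\varphi=f+g$, where $f:\RR^n\to\RR$ is convex and differentiable and $g:\RR^n\to\RR\cup\{+\infty\}$ is proper, closed and convex. Fix $\gamma>0$. The proximal gradient point and the proximal gradient mapping are
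\begin{equation}\label{eq:p}
p(y)=\arg\min_z\Big\{\langle\nabla f(y),z-y\rangle+\frac{\gamma}{2}\|z-y\|^2+g(z)\Big\},
\qquad G(y)=\gamma\,(y-p(y)).
\end{equation}

\begin{definition}[\cite{Z17}]\label{def:ext}
Let $\varphi$ attain its minimum value $\varphi^*$ on $\X$. For $\omega\in(0,+\infty]$, put $S_\omega=\{y\in\dom g:\varphi(y)\le\varphi^*+\omega\}$. Each property below means that the corresponding inequality holds for all $y\in S_\omega$:
\begin{align*}
eRSC(\nu,\omega):&\qquad \langle G(y),y-[y]_\X^+\rangle\ge \nu\, d^2(y,\X),\\
eGEB(\kappa,\omega):&\qquad \|G(y)\|\ge\kappa\, d(y,\X),\\
eQG(\tau,\omega):&\qquad \varphi(y)-\varphi^*\ge\frac{\tau}{2}\,d^2(y,\X).
\end{align*}
\end{definition}

The modified versions in \cite{Z17} concern the minimization of $f$ over a closed convex set $Q$. They are the case in which $g$ is the indicator function of $Q$ and $\omega=+\infty$, so that $S_\omega=Q$.

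\section{Equivalence analysis}

\subsection{The original versions}
Here is the main theorem of \cite{Z17}, with its constants unchanged.

\begin{theorem}\label{thm:main}
For $f$ as in Definition \ref{def:orig} and every $\nu>0$,
$$QG(\nu)\Rightarrow RSC(\tfrac{\nu}{2})\Rightarrow GEB(\tfrac{\nu}{2})\Rightarrow QG(\tfrac{\nu}{4}).$$
\end{theorem}

\begin{proof}
Convexity gives $\langle\nabla f(x),x-[x]_\X^+\rangle\ge f(x)-f^*$, which proves the first implication. The second is the Cauchy--Schwarz inequality.

For the third, put $\kappa=\nu/2$ and fix $x$. The function $f+\frac{\kappa}{2}\|\cdot-x\|^2$ is continuous, and it is coercive because $f\ge f^*$. So it has a minimizer $y$, at which
$$\nabla f(y)=\kappa\,(x-y).$$
Now $GEB(\kappa)$ at $y$ reads $d(y,\X)\le\|x-y\|$, and the triangle inequality gives $d(x,\X)\le2\|x-y\|$. By convexity,
$$f(x)-f^*\ \ge\ f(x)-f(y)\ \ge\ \langle\nabla f(y),x-y\rangle\ =\ \kappa\|x-y\|^2\ \ge\ \frac{\kappa}{4}\,d^2(x,\X).$$
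This is $QG(\kappa/2)$, that is, $QG(\nu/4)$.
\end{proof}

\begin{remark}
The proofs in \cite{LDZ,Z17} perturb $f$ by a multiple of a norm. That perturbation is not differentiable, its weight has to be adjusted to the point $x$, and the principle must supply separate bounds on the gradient and on the displacement. The quadratic perturbation is smooth and has the same weight for every $x$. It determines the vector $\nabla f(y)$ exactly, so the single length $\|x-y\|$ controls both the distance to $\X$ and the decrease of $f$.
\end{remark}

\subsection{The extended and modified versions}
To avoid losing a factor of two between the error bound and growth, we change the auxiliary function. The error bound forces a slope of at least $\kappa\,(d(x,\X)-r)$ at distance $r$ from $x$, so we compare $\varphi$ with a radial function whose slope is slightly smaller. Comparison with a radial function is a familiar device, for instance in the theory of eikonal equations.

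\begin{theorem}\label{thm:ext}
In the setting of Definition \ref{def:ext}, for all $\kappa>0$ and $\omega\in(0,+\infty]$,
\begin{equation}\label{eq:forward}
eRSC(\kappa,\omega)\Rightarrow eGEB(\kappa,\omega)\Rightarrow eQG(\kappa,\omega).
\end{equation}
If moreover $\nabla f$ is $L$-Lipschitz and $\gamma\ge L$, then for all $\tau>0$,
\begin{equation}\label{eq:back}
eQG(\tau,\omega)\Rightarrow eRSC(\nu,\omega),\qquad\text{where}\quad
\nu=\frac{\gamma\tau}{\tau+\gamma+\sqrt{\gamma^2+L\tau}}.
\end{equation}
The same implications hold for the modified versions.
\end{theorem}

\begin{proof}
The first implication in \eqref{eq:forward} is the Cauchy--Schwarz inequality.

\emph{From the error bound to growth.} Fix $x\in S_\omega$ and $0<\sigma<\kappa$, and put $D=d(x,\X)$. Let $y$ minimize the lower semicontinuous function
$$\psi(z)=\varphi(z)-\frac{\sigma}{2}\big(D-\|z-x\|\big)^2$$
over the compact ball $\|z-x\|\le D$. Put $\rho=D-\|y-x\|\in[0,D]$ and $s=\|y-p(y)\|$. From $\psi(y)\le\psi(x)$ we get $\varphi(y)\le\varphi(x)$. Hence $y\in S_\omega$, and
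$$\gamma s=\|G(y)\|\ge\kappa\, d(y,\X)\ge\kappa\rho .$$
Suppose that $\rho>0$. For small $t>0$, the point $y_t=y+t(p(y)-y)$ satisfies $D-\|y_t-x\|\ge\rho-ts>0$, so it lies in the ball. Lemma \ref{lem:pg}(a) gives
$$\psi(y_t)-\psi(y)\le-t\gamma s^2+\frac{\sigma}{2}\big(\rho^2-(\rho-ts)^2\big)+o(t)=-ts\,(\gamma s-\sigma\rho)+o(t).$$
This is negative for small $t$, contrary to the choice of $y$. Therefore $\rho=0$, and
$$\varphi(x)-\frac{\sigma}{2}D^2=\psi(x)\ge\psi(y)=\varphi(y)\ge\varphi^*.$$
Letting $\sigma\uparrow\kappa$ proves $eQG(\kappa,\omega)$.

\emph{From growth to restricted strong convexity.} It suffices to consider $y\in S_\omega\setminus\X$. Write $y'=[y]_\X^+$, $p=p(y)$, $D=\|y-y'\|$ and $e=(y-y')/D$. Projecting $p$ onto the line through $y$ and $y'$ splits $D$ as $a+b$, where
$$a=\langle y-p,e\rangle,\qquad b=\langle p-y',e\rangle .$$
Since $\langle G(y),y-y'\rangle=\gamma aD$, we must show that $\gamma a\ge\nu D$. If $b\le0$, this follows from $a\ge D$ and $\gamma\ge\nu$.

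Let $b>0$. We have $\|y-p\|\ge|a|$. We also have $d(p,\X)\ge b$, because $\X$ lies in the half-space $\{z:\langle z-y',e\rangle\le0\}$. Lemma \ref{lem:pg}(b) with $z=y$ shows that $\varphi(p)\le\varphi(y)$, so the growth inequality applies at $p$. The same lemma with $z=y'$ then gives
$$\gamma a(a+b)\ \ge\ \varphi(p)-\varphi^*+\Big(\gamma-\frac L2\Big)\|y-p\|^2\ \ge\ \frac{\tau}{2}b^2+\Big(\gamma-\frac L2\Big)a^2 .$$
Thus $a>0$ and $\tau b^2\le2\gamma ab+La^2$. Solving for $b$ yields $b\le a\big(\gamma+\sqrt{\gamma^2+L\tau}\big)/\tau$, and so $D=a+b\le\gamma a/\nu$.
\end{proof}

\begin{remark}
For $g=0$ we have $G=\nabla f$, and \eqref{eq:forward} gives $GEB(\kappa)\Rightarrow QG(\kappa)$ with no Lipschitz assumption. The last constant in Theorem \ref{thm:main} can therefore be raised from $\nu/4$ to $\nu/2$. The function $f(x)=\frac{\kappa}{2}\|x\|^2$ shows that this implication cannot be improved. The sharp constant itself is known; see \cite[Theorem 3.3]{DL18}.
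\end{remark}

\begin{remark}\label{rem:compare}
Theorem 2 of \cite{Z17} consists of the chain \eqref{eq:forward} and the chain
$$eQG(\tau,\omega)\Rightarrow eGEB(\kappa_2,\omega)\Rightarrow eRSC(\nu_2,\omega),\qquad
\kappa_2=\frac{\tau\gamma^2}{(2\gamma+\tau)(\gamma+L)},\quad \nu_2=\frac{\kappa_2^2}{\gamma}.$$
The constant $\nu$ in \eqref{eq:back} satisfies $\nu\ge\kappa_2\ge\nu_2$, because $\kappa_2\le\gamma$ and
$$\tau+\gamma+\sqrt{\gamma^2+L\tau}\ \le\ 2\gamma+\tau+\frac{L\tau}{2\gamma}\ \le\ (2\gamma+\tau)\Big(1+\frac L\gamma\Big).$$
So Theorem \ref{thm:ext} shows that $eQG(\tau,\omega)$ implies both $eGEB(\kappa_2,\omega)$ and $eRSC(\nu_2,\omega)$.

For the last arrow taken alone, the proof in \cite{Z17} arrives at $\kappa_2^2/(2\gamma)$ rather than the stated $\kappa_2^2/\gamma$. The value $\kappa_2^2/(2\gamma)$ follows, as it does there, from Lemma \ref{lem:pg}(b) with $z=[y]_\X^+$, which gives $\langle G(y),y-[y]_\X^+\rangle\ge\|G(y)\|^2/(2\gamma)$. We claim the stated value only under the hypothesis $eQG(\tau,\omega)$ that begins the chain.
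\end{remark}

\begin{remark}
When $\gamma=L$ and $g$ is an indicator function, $\nu$ equals the error bound constant in \cite[Theorem 7]{NNG19}, whose proof also applies the growth inequality at $p$. Measuring lengths along $e$ is what gives the stronger conclusion of restricted strong convexity with the same constant.
\end{remark}

\section{Appendix}
Both parts of the following lemma are standard. Part (b) is a form of \cite[Lemma 2.3]{BT09}.

\begin{lemma}\label{lem:pg}
Let $y\in\dom g$ and $p=p(y)$.
\begin{description}
\item[(a)] As $t\downarrow0$, we have $\varphi(y+t(p-y))\le\varphi(y)-t\gamma\|y-p\|^2+o(t)$.
\item[(b)] If $\nabla f$ is $L$-Lipschitz, then for all $z\in\dom g$,
$$\langle G(y),y-z\rangle\ge\varphi(p)-\varphi(z)+\Big(\gamma-\frac L2\Big)\|y-p\|^2 .$$
\end{description}
\end{lemma}

\begin{proof}
Let $z\in\dom g$. Compare the objective in \eqref{eq:p} at $p$ and at $p+t(z-p)$, use the convexity of $g$, divide by $t$ and let $t\downarrow0$. The result is the optimality condition
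\begin{equation}\label{eq:opt}
g(p)-g(z)+\langle\nabla f(y),p-z\rangle\le\langle G(y),p-z\rangle .
\end{equation}

(a) Since $f$ is differentiable and $g$ is convex,
$$\varphi(y+t(p-y))-\varphi(y)\le t\big(g(p)-g(y)+\langle\nabla f(y),p-y\rangle\big)+o(t).$$
By \eqref{eq:opt} with $z=y$, the coefficient of $t$ is at most $-\gamma\|y-p\|^2$.

(b) Lipschitz continuity of the gradient gives $f(p)\le f(y)+\langle\nabla f(y),p-y\rangle+\frac L2\|y-p\|^2$, and convexity gives $f(z)\ge f(y)+\langle\nabla f(y),z-y\rangle$. Subtracting and using \eqref{eq:opt}, we obtain
\[
\varphi(p)-\varphi(z)\le\langle G(y),p-z\rangle+\frac L2\|y-p\|^2
=\langle G(y),y-z\rangle-\Big(\gamma-\frac L2\Big)\|y-p\|^2.\qedhere
\]
\end{proof}

\end{document}
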